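\documentclass[reqno,12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\p}{\partial}
\newcommand{\ex}{\mathrm e}
\newcommand{\ed}{\mathrm d}
\newcommand{\e}{\varepsilon}
\newcommand{\BB}{\mathcal B}
\newcommand{\DD}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\OO}{\mathcal O}
\newcommand{\RR}{\mathcal R}
\newcommand{\SG}{\mathcal S}
\newcommand{\XX}{\mathcal X}
\DeclareMathOperator{\supp}{supp}

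\begin{document}

\title[Global stabilization to trajectories]{Global stabilization to trajectories for heat equations with logarithmically superlinear reaction by fixed internal or boundary actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One finite set of actuators, supported in an arbitrary open part of the domain or of its boundary, stabilizes a semilinear heat equation to a given bounded trajectory, at a given exponential rate, from every initial state in $L^2$. The feedback is sampled in time. The reaction term does not depend on the gradient and belongs to a class containing all Lipschitz perturbations of $\pm y\log^p(\ex+|y|)$, $1<p\le2$. Its growth is limited by a divergent Keller--Osserman integral, and this limit is sharp for the absorbing sign.
\end{abstract}

\maketitle
{\tiny\tableofcontents}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded connected domain with smooth boundary $\Gamma$, and let $\nu>0$. We study, for $t\ge0$, the systems
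\begin{align}
\p_ty-\nu\Delta y+f(t,x,y)&=\sum_{i=1}^Mu_i\Phi_i,& y|_\Gamma&=g,\label{sys-in}\\
\p_ty-\nu\Delta y+f(t,x,y)&=0,& y|_\Gamma&=g+\sum_{i=1}^Mu_i\Psi_i.\label{sys-bo}
\end{align}
The control is $u(t)\in\R^M$. The actuators $\Phi_i$ and $\Psi_i$ vanish outside prescribed nonempty open sets $\omega\subseteq\Omega$ and $\OO\subseteq\Gamma$. Given a bounded uncontrolled solution $\hat y$ and $\lambda>0$, we look for a feedback under which
\begin{equation}\label{goal}
|y(t)-\hat y(t)|_{L^2(\Omega)}^2\le C\ex^{-\lambda t}|y(0)-\hat y(0)|_{L^2(\Omega)}^2,\qquad t\ge0 .
\end{equation}

Phan and Rodrigues~\cite{PR}, building on~\cite{BRS,KR}, obtained such an estimate in the $H^1$ norm for both systems, under the condition that $y(0)-\hat y(0)$ is small. We ask whether this condition can be removed, without enlarging the control region and without letting $M$ depend on the initial state.

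We show that it can, under assumptions (F1)--(F3) of Section~\ref{S:red}. The model case is
\begin{equation}\label{model}
f(t,x,r)=\kappa\, r\log^p(\ex+|r|)+f_1(t,x,r),\qquad \kappa\ne0,\quad 1<p\le2,
\end{equation}
with $f_1$ uniformly Lipschitz in $r$. For $\kappa<0$, uncontrolled solutions may blow up. The results are the following.
\begin{itemize}[leftmargin=2em]
\item For each of the two systems and each $T>0$, there are a number $M$ and a feedback, sampled with period $T$, for which \eqref{goal} holds for \emph{all} $y(0)\in L^2(\Omega)$. The constant $C$ is uniform on bounded sets of initial states. For $t\ge T$, the left side of \eqref{goal} is at most $C\ex^{-\lambda t}$ with $C$ independent of the initial state (Theorems~\ref{T:in} and~\ref{T:bo}).
\item Large states are handled by $d+1$ internal, or $d$ boundary, actuators which depend only on the control region. These alone make the equation approximately controllable in $L^2(\Omega)$ in any time (Theorems~\ref{T:ac-in} and~\ref{T:ac-bo}).
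\item The growth allowed by (F2) goes slightly beyond $p=2$ and is expressed by the divergence of a Keller--Osserman integral. When this integral converges, a Lipschitz perturbation of the absorbing nonlinearity makes global stabilization impossible, even with infinitely many actuators (Theorem~\ref{T:sharp}; in the internal case $\omega$ must not be dense).
\end{itemize}

Semiglobal and global stabilization with finitely many actuators is known when the actuators are distributed over all of $\Omega$; see~\cite{Rod,AKR}. For the Burgers equation, global stabilization by a localized control is proved in~\cite{Shi}. Rapid stabilization of linear parabolic equations from a small region is quantified in~\cite{XXZ}.

For superlinear reactions and a small region, the closest results concern open-loop controls with values in an infinite-dimensional space. Fern\'andez-Cara and Zuazua~\cite{FCZ} proved global controllability for $f=o(|r|\log^{3/2}|r|)$. Le Balc'h~\cite{LB} recently proved null controllability for $\kappa r\log^p(2+|r|)$ with $1<p<2$, and $p=2$ is treated in~\cite{Crit}. For $p>2$ and $\kappa>0$, small-time null controllability fails~\cite{AT}. We need controllability to trajectories, under the integral condition, with a cost that is linear near the trajectory, and we prove it in Section~\ref{S:null}. The splitting used there, in which the logarithm is frozen along the Carleman weight, is the idea of~\cite{LB}. We combine it with a weight obtained from the Keller--Osserman equation.

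The main step is to reproduce the effect of an arbitrary control with fixed actuators. Generating new directions through the nonlinearity goes back to Agrachev and Sarychev~\cite{AS}; see~\cite{Ner,BDP} for parabolic equations with internal forces and nonlinearities of polynomial type. Huang, Huang, Liu and Zhuo~\cite{HHLZ} combine this method with global controllability and a local feedback to stabilize the Navier--Stokes equations semiglobally, and our overall plan is the same. Their internal actuators are independent of the size of the data when the target is the rest state, and may depend on it for a time-dependent target. Here the new directions come from the term $r\log|r|$, which is left at large amplitude once the linear part of $f$ is removed. On the boundary we use a thin oscillating layer with two frequencies, whose averaged nonlinear effect is a new Dirichlet datum. This resembles steady streaming in fluids~\cite{Ril}. We do not know of an earlier global result for \eqref{sys-in} or \eqref{sys-bo}, with the reaction \eqref{model}, that uses a fixed finite set of actuators in an arbitrary region.

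Our setting is narrower than that of~\cite{PR} in some respects. The nonlinearity does not depend on $\nabla y$, and polynomial growth is excluded. The feedback is sampled and need not be continuous (but see Remark~\ref{R:ric}). We give no explicit bound for the number $M$ in Theorems~\ref{T:in} and~\ref{T:bo}.

Section~\ref{S:red} states the assumptions and the equation for $y-\hat y$. Section~\ref{S:null} treats null controllability, and Section~\ref{S:fixed} the passage to fixed actuators. Internal stabilization is proved in Section~\ref{S:in}, and the assumptions are checked on examples in Section~\ref{S:ex}. Section~\ref{S:bo} is devoted to boundary controls and Section~\ref{S:sharp} to sharpness.

\medskip\noindent
{\em Notation.} We put $H=L^2(\Omega)$, $V=H^1_0(\Omega)$ and $q=2+\frac2d$. For a time interval $I$ we write $Q=I\times\Omega$, $|\cdot|_m$ for the norm of $L^m(Q)$, and $\XX=C(\overline I,H)\cap L^q(Q)$. Double integrals are over $Q$ unless stated otherwise. The uniform closure of $C_c$ is denoted by $C_0$. Functions on $\omega$ or $\OO$ are extended by zero. Expressions such as $r\log|r|$ are set equal to $0$ at $r=0$.

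\section{Reduction to stabilization to zero}\label{S:red}

\subsection{Assumptions on the nonlinearity}
We call $\gamma\in C^1(\R)$ a \emph{gauge} if it vanishes on $(-\infty,0]$ and $0\le\gamma'\le C\sqrt\gamma$. We then put $\Lambda(\ell)=\int_0^\ell\gamma$. Since $\sqrt\gamma$ is Lipschitz and $(\gamma^{3/2})'\le C\gamma$, we have, for $\ell\in\R$ and $j\ge0$,
\begin{equation}\label{gauge}
\gamma(\ell)\le C\Lambda(\ell)^{2/3},\quad \gamma(\ell+j)\le2\gamma(\ell)+Cj^2,\quad \Lambda(\ell+j)\le C(\Lambda(\ell)+j^3).
\end{equation}
The growth restriction is
\begin{equation}\label{KO}
\int_0^{+\infty}\frac{\ed\ell}{\sqrt{1+\Lambda(\ell)}}=+\infty .
\end{equation}
It says that $r\Lambda(\log|r|)$ violates the condition of Keller~\cite{Kel} and Osserman~\cite{Oss}.

The function $f$ is measurable, and the following conditions are meant uniformly in $(t,x)$.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
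\item For each $\e>0$, \ $|f(t,x,r)-f(t,x,r')|\le C_\e(1+|r|+|r'|)^\e|r-r'|$.
\item There are a gauge $\gamma$ satisfying \eqref{KO}, and $G\in C^1(\R)$ with $G(0)=0$ and $|G'|\le\gamma$, such that, as $|r|\to+\infty$,
\[
f(t,x,r)-f(t,x,0)=rG(\log|r|)+o\bigl(|r|\Lambda(\log|r|)^{3/4}\bigr).
\]
\item There are real sequences $K_n\to+\infty$, $a_n$, and $b_n\ne0$, with $\log|b_n|=o(\log K_n)$, such that, uniformly for $|r|\le1$,
\[
\bigl|f(t,x,K_nr)-f(t,x,0)-K_n(a_nr+b_nr\log|r|)\bigr|\le o(1)K_n|b_n||r|^{1/2}.
\]
\end{enumerate}
Condition (F3) requires $f$ to be truly nonlinear along some sequence of amplitudes. Passing to a subsequence, we suppose that all $b_n$ have the same sign $\varsigma\in\{-1,1\}$. Taking $r=1$ and using (F1), we see that $a_n=O(K_n^\e)$ for every $\e>0$.

\subsection{Assumptions on the actuators}
\begin{definition}
A space $E_0$ of functions on $\omega$ (or on $\OO$) is \emph{separating} if it is spanned by $\phi_0,\phi_0\pi_1,\dots,\phi_0\pi_k$, where $\phi_0\not\equiv0$ is smooth with compact support and $\pi=(\pi_1,\dots,\pi_k)$ is smooth and injective on $\supp\phi_0$.
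\end{definition}
Taking local coordinates for $\pi$, we obtain separating spaces of dimension $d+1$ on $\omega$, and of dimension $d$ on $\OO$. For a sequence of actuators we assume the following.
\begin{enumerate}[label=(A),leftmargin=3em]
\item The $\Phi_i$ span a dense subspace of $L^2(\omega)$ (respectively, the $\Psi_i$ span a dense subspace of $C_0(\OO)$), and this subspace contains a separating space $E_0$.
\end{enumerate}
The span of the first $M$ actuators is denoted by $E_M$.

\begin{example}
As in~\cite{PR}, multiply the Dirichlet eigenfunctions of a box by a cutoff $\chi\not\equiv0$, which we take smooth and compactly supported in the box. Then (A) holds with $\omega=\{\chi\ne0\}$. Indeed, in normalized coordinates we may take $\phi_0=\chi\prod_i\sin x_i$ and $\pi_i=\cos x_i$. The same construction in a chart of $\Gamma$ gives boundary actuators. Thus every open set supports a sequence to which our results apply.
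\end{example}

\subsection{The equation for the difference}
Throughout, $\hat y\in C([0,+\infty),H)$ is an uncontrolled solution which is bounded on $(0,+\infty)\times\Omega$. Rescaling time, we take $\nu=1$. The difference $z=y-\hat y$ satisfies
\begin{equation}\label{z}
\p_tz-\Delta z+N(z)=h,\qquad z|_\Gamma=\beta,\qquad z(t_0)=z_0,
\end{equation}
where $N(r)=N(t,x,r)=f(t,x,\hat y+r)-f(t,x,\hat y)$. Here $h$ is an internal control and $\beta=0$, or $\beta$ is a boundary control and $h=0$. By (F1), considering $|r|\le1$ and $|r|\ge1$ separately,
\begin{equation}\label{shift}
\bigl|N(t,x,r)-\bigl(f(t,x,r)-f(t,x,0)\bigr)\bigr|\le C\min\{|r|,|r|^{1/2}\}.
\end{equation}
So a shift by a bounded function preserves (F1), and then also (F2) and (F3). In particular, (F1) and (F2) give, for every $\e>0$ and all $r$,
\begin{equation}\label{N}
|N(r)-rG(\log|r|)|\le\bigl(C_\e+\e\Lambda(\log|r|)^{3/4}\bigr)|r| .
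\end{equation}

\subsection{Solutions}
Fix $T>0$, and let $I$ be an interval of length at most $T$ with left end $t_0\ge0$. Denote by $\SG z_0$, $\DD F$ and $\BB\beta$ the solutions of the linear heat equation with, respectively, initial datum $z_0$, source $F$, and boundary datum $\beta\in C_0(I\times\Gamma)$, the other data being zero. The energy estimate and the embedding $L^\infty(I,H)\cap L^2(I,V)\subset L^{2+4/d}(Q)$ show that $\SG\colon H\to\XX$ and $\DD\colon L^2(I,V')\to\XX$ are bounded, uniformly in $I$. Since $q<2+\frac4d$, the Aubin--Lions lemma shows that $\SG\colon H\to L^q(Q)$ is compact. The maximum principle gives $|\BB\beta|_\infty\le\sup|\beta|$.

A solution of \eqref{z} is a function $z\in L^q(Q)$ with
\begin{equation}\label{mild}
z=Y-\DD N(z),
\end{equation}
where $Y=\SG z_0+\DD h+\BB\beta$. Then $N(z)\in L^2(Q)$ and $z\in\XX$. Solutions of \eqref{sys-in} and \eqref{sys-bo} are understood as $\hat y+z$.

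\begin{lemma}\label{L:wp}
Suppose only that $N(0)=0$ and that, for a function $m\ge0$ with $|m|_q\le R$,
\begin{equation}\label{lip}
|N(r)-N(r')|\le C_0\bigl(m(t,x)+|r|+|r'|\bigr)^{\frac1{2d}}|r-r'| .
\end{equation}
There are $C_R,\delta_R,T_R>0$, depending only on $(\Omega,T,C_0,R)$, such that the following holds for $Y,Y'\in L^q(Q)$.
\begin{enumerate}[label=\rm(\alph*),leftmargin=2.5em]
\item If $z,z'$ solve \eqref{mild} for $Y,Y'$, and $|z|_q,|z'|_q\le R$, then
\[
|z-z'|_q+|N(z)-N(z')|_2\le C_R|Y-Y'|_q .
\]
\item If $z$ solves \eqref{mild} for $Y$, $|z|_q\le R$ and $|Y-Y'|_q\le\delta_R$, then there is a solution $z'$ for $Y'$, with $|z'|_q\le R+1$.
\item If $|Y|_q\le R$ and $|I|\le T_R$, then there is a solution with $|z|_q\le2R$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\frac12=\frac1q+\frac1{dq}$. So for an interval $J\subseteq I$, H\"older's inequality gives
\[
|N(z)-N(z')|_{L^2(J\times\Omega)}\le C|J|^{\frac1{2dq}}|z-z'|_{L^q(J\times\Omega)}
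\]
on the ball of radius $2R+1$. Choose $T_R$ so that $\DD N$ is $\frac12$-Lipschitz on this ball when $|J|\le T_R$. This proves (c). Next cut $I$ into consecutive intervals $J_i$ of length at most $T_R$. The norms $e_i$ of $z-z'$ in $L^q(J_i\times\Omega)$ satisfy
\[
e_i\le|Y-Y'|_q+\tfrac12e_i+C\sum_{l<i}e_l,
\]
which gives (a). For (b), construct $z'$ on one interval after another, by contraction in the unit ball centred at $z$. The same recursion shows that this is possible, with $\sum e_i\le1$, if $\delta_R$ is small.
\end{proof}

In particular solutions are unique, and in (a) we also have $|z-z'|_\XX\le C_R|Y-Y'|_\XX$.

\begin{remark}\label{R:reg}
We shall use the classical local estimates~\cite[Chapter~III, Theorems~8.1 and~10.1]{LSU} in the following form. A solution of \eqref{z} with $|z|_q\le R$ solves a linear equation with potential $N(z)/z$. By (F1), this potential is bounded in every $L^m(Q)$, $m<\infty$, in terms of $R$. Hence, at a positive distance from the control region, the supremum of $|z|$ is at most $C(|z|_2+\sup|z_0|)$. If $z_0$ is H\"older continuous and vanishes on $\Gamma$, the same holds for H\"older norms, possibly with a smaller exponent. At a positive distance from $t=t_0$, both bounds hold without any condition on $z_0$ and without the term containing it.
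\end{remark}

\section{Null controllability}\label{S:null}

In this section we assume (F1) and (F2) only. In the first two subsections $I=(0,T)$. Constants may depend on $(\Omega,\omega,T,\gamma)$, but not on $G$ or on the parameter $s\ge1$.

\subsection{The weight}
By~\cite[Chapter~I, Lemma~1.1]{FI} there is $\psi\in C^\infty(\overline\Omega)$ with $0\le\psi\le1$, $\psi|_\Gamma=0$, and $\nabla\psi\ne0$ on $\overline\Omega\setminus\omega$. Put
\[
\eta=\ex^{\mu\psi}-\ex^\mu-1\in[-\ex^\mu,-1],\qquad k=\bigl(1+2\sup|\nabla^2\psi|\bigr)\mu\ex^{\mu\psi}.
\]
Then $\p_{\mathbf n}\eta\le0$ on $\Gamma$ and $\nabla^2\eta=\mu\ex^{\mu\psi}(\nabla^2\psi+\mu\nabla\psi\otimes\nabla\psi)$. We may therefore fix $\mu\ge1$ so large that
\begin{align}
&2\nabla^2\eta+k\,\mathrm{Id}\ge\mathrm{Id}&&\text{on }\overline\Omega,\label{eta1}\\
&|\nabla\eta|\ge1,\quad 2\nabla^2\eta(\nabla\eta,\nabla\eta)-k(|\nabla\eta|^2+1)\ge1&&\text{on }\overline\Omega\setminus\omega.\label{eta2}
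\end{align}

Let $\Theta$ solve
\[
\Theta'=\sqrt{s^2+2\Lambda(\Theta)},\qquad\Theta(0)=0 .
\]
By \eqref{KO}, $\Theta$ is defined on all of $\R$; this is the only use of that condition. We have $\Theta\in C^3$, $\Theta''=\gamma(\Theta)$, and $\Theta(r)=sr$ for $r\le0$. Set
\[
\theta(t)=\frac{T^2}{t(T-t)},\qquad A=5\ex^\mu,\qquad \ell=\Theta(A+\theta\eta),\qquad \sigma=\theta\,\Theta'(A+\theta\eta)\ge s\theta .
\]
For $t\in[\frac T3,\frac{2T}3]$ we have $\theta\le5$, so $\ell\ge0$. Where $\theta\ge A$ we have $\ell\le s(A-\theta)\le0$ and $\sigma=s\theta$, and $\gamma$, $\gamma'$, $G$, $G'$ vanish at $\ell$. In particular $\sigma^j\ex^\ell$ is bounded on $Q$, for fixed $s$ and every $j$. By \eqref{gauge},
\begin{equation}\label{w1}
|G(\ell)|\le\Lambda(\ell)\le\sigma^2,\qquad\gamma(\ell)\le C\sigma^{4/3},\qquad\gamma'(\ell)\le C\sigma^{2/3}.
\end{equation}
Differentiation gives
\begin{gather*}
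\nabla\ell=\sigma\nabla\eta,\qquad\nabla\sigma=\gamma(\ell)\theta^2\nabla\eta,\qquad
\nabla^2\ell=\sigma\nabla^2\eta+\gamma(\ell)\theta^2\nabla\eta\otimes\nabla\eta,\\
\p_t\ell=\sigma\eta\,\theta'/\theta,\qquad \p_t\sigma=\sigma\theta'/\theta+\gamma(\ell)\theta\theta'\eta .
\end{gather*}
Now $|\theta'|\le C\theta^2$, $|\theta''|\le C\theta^3$, and $\theta\le A$ wherever $\gamma(\ell)\ne0$. It follows that
\begin{equation}\label{w2}
\begin{gathered}
|\p_t\ell|+|\p_t\sigma|+|\nabla\p_t\ell|\le Cs^{-2/3}\sigma^2,\qquad
|\p_t^2\ell|+|G'(\ell)\p_t\ell|\le Cs^{-2/3}\sigma^3,\\
|\nabla\sigma|+|\nabla\Delta\ell|\le C\sigma^{5/3}.
\end{gathered}
\end{equation}

\subsection{The linear system}
Put $Pv=\ex^\ell(-\p_t-\Delta+G(\ell))(\ex^{-\ell}v)$.

\begin{lemma}\label{L:carl}
There are $s_0$ and $C$ such that, for $s\ge s_0$ and all $v\in C^2(\overline Q)$ vanishing on $I\times\Gamma$ and near $t=0$ and $t=T$,
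\[
\iint\sigma^3v^2\le C\iint|Pv|^2+C\iint_{I\times\omega}\sigma^4v^2 .
\]
\end{lemma}

\begin{proof}
Write $P=P_1+P_2$, where
\[
P_1=-\Delta+\Upsilon,\qquad\Upsilon=\p_t\ell-|\nabla\ell|^2+G(\ell),\qquad P_2=-\p_t+2\nabla\ell\cdot\nabla+\Delta\ell .
\]
The quantity $\mathcal J=\iint P_1v\,(P_2v+k\sigma v)$ is at most $\frac12|Pv|_2^2+\frac12|k\sigma v|_2^2$. On the other hand, integration by parts gives
\begin{align*}
\mathcal J={}&\iint\Bigl(2\nabla^2\ell(\nabla v,\nabla v)+k\sigma|\nabla v|^2+v\nabla(\Delta\ell+k\sigma)\cdot\nabla v+Dv^2\Bigr)\\
&-\iint_{I\times\Gamma}\p_{\mathbf n}\ell\,|\p_{\mathbf n}v|^2,
\end{align*}
with $D=\frac12\p_t\Upsilon-\nabla\ell\cdot\nabla\Upsilon+k\sigma\Upsilon$. The boundary contribution is nonnegative. By \eqref{eta1}, the first two terms add up to at least $\sigma|\nabla v|^2$. By \eqref{w2}, the third is at least $-\sigma|\nabla v|^2-C\sigma^{7/3}v^2$. Finally,
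\begin{align*}
D={}&\sigma^3\bigl(2\nabla^2\eta(\nabla\eta,\nabla\eta)-k|\nabla\eta|^2\bigr)+k\sigma G(\ell)\\
&+\sigma^2|\nabla\eta|^2\bigl(2\gamma(\ell)\theta^2|\nabla\eta|^2-G'(\ell)\bigr)\\
&+\tfrac12\p_t^2\ell-2\nabla\ell\cdot\nabla\p_t\ell+\bigl(\tfrac12G'(\ell)+k\sigma\bigr)\p_t\ell .
\end{align*}
Outside $\omega$, the first line is at least $\sigma^3$ by \eqref{eta2} and \eqref{w1}, and the second is nonnegative because $|G'|\le\gamma$. In $\omega$, both are at least $-C\sigma^4$. The third line is $O(s^{-2/3}\sigma^3)$ everywhere. All error terms are absorbed for large $s$.
\end{proof}

\begin{lemma}\label{L:lin}
Let $s\ge s_0$. To each $F$ with $\sigma^{-3/2}F\in L^2(Q)$ one can associate, linearly, $h\in L^2(I\times\omega)$ and $Z=\ex^\ell w$ such that $Z=\DD(\ex^\ell F+h-G(\ell)Z)$, $Z(T)=0$, and
\[
|w|_2+|\sigma^{-1}w|_q+|\sigma^{-2}\ex^{-\ell}h|_2\le C_1|\sigma^{-3/2}F|_2 .
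\]
The constant $C_1$ does not depend on $s$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:carl}, the functional $(Pv,1_\omega\sigma^2v)\mapsto\iint Fv$ is well defined on a subspace of $L^2(Q)\times L^2(I\times\omega)$, and its norm is at most $C|\sigma^{-3/2}F|_2$. Let $(w,\xi)$ represent it in the closure of that subspace, and put $h=-\ex^\ell\sigma^2\xi$. Taking $v=\ex^\ell\phi$, we get
\[
\iint Z(-\p_t\phi-\Delta\phi)=\iint(\ex^\ell F+h-G(\ell)Z)\phi
\]
for smooth $\phi$ vanishing on $I\times\Gamma$ and near $t=0,T$. The source on the right and the function $\theta Z$ belong to $L^2(Q)$. A cutoff in time therefore removes the condition near $t=0,T$. This proves the equation and $Z(T)=0$.

It remains to bound $X=\sigma^{-1}w=mZ$, where $m=\sigma^{-1}\ex^{-\ell}$. Multiplying the equation by $m^2Z$, we find for $0<t<T$ that
\begin{align*}
\frac12\frac{\ed}{\ed t}|X|_H^2+\int_\Omega|\nabla X|^2
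={}&\int_\Omega\bigl(\p_t\log m+|\nabla\log m|^2-G(\ell)\bigr)X^2\\
&+\int_\Omega(\sigma^{-2}F-\xi)w .
\end{align*}
By \eqref{w1} and \eqref{w2}, the first integrand on the right is at most $Cw^2$. Since $\theta X\in L^2(Q)$, we have $\liminf_{t\to0}|X(t)|_H=0$. Integration in time bounds $X$ in $L^\infty(I,H)\cap L^2(I,V)$, hence in $L^q(Q)$.
\end{proof}

\subsection{Fixed point argument}
\begin{theorem}\label{T:null}
Assume {\rm(F1)} and {\rm(F2)}, and let $R,T>0$. There is $C$ with the following property. For every $I=(t_0,t_0+T)$ and $|z_0|_H\le R$ there is $h\in L^2(I\times\omega)$ such that \eqref{z}, with $\beta=0$, has a solution satisfying
\[
z(t_0+T)=0,\qquad|h|_2+|z|_\XX\le C|z_0|_H .
\]
\end{theorem}

\begin{proof}
{\em Step 1: reductions.} It is enough to bound $|h|_2+|z|_\XX$ by a constant that depends on $N$ and $G$ only through $\gamma$ and the constants in (F1) and \eqref{N}. Indeed, if $\delta=|z_0|_H\in(0,1]$, then $z/\delta$ solves the equation with nonlinearity $\delta^{-1}N(\delta\,\cdot)$. This satisfies the same bounds, with $G(\cdot+\log\delta)$ in place of $G$, because $\gamma$ and $\Lambda$ are nondecreasing.

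Since zero is an equilibrium, we may finish the control early. By Lemma~\ref{L:wp}(c), the uncontrolled solution $z^0$ exists on a subinterval whose length depends only on $R$ and $T$. We apply no control on its first half, and we rename the second half $(0,T)$. By Remark~\ref{R:reg}, $|z^0|\le C$ there.

Let $\vartheta(t)\in[0,1]$ be smooth, equal to $1$ for $t\le\frac T3$ and to $0$ for $t\ge\frac{2T}3$. We look for $z=\vartheta z^0+Z$, where
\[
Z=\DD(F_0+h-\widetilde N(Z)),\qquad Z(T)=0,
\]
with $\widetilde N(r)=N(\vartheta z^0+r)-N(\vartheta z^0)$ and $F_0=\vartheta N(z^0)-N(\vartheta z^0)-\vartheta'z^0$. As in \eqref{shift}, $\widetilde N$ satisfies \eqref{N}. The function $F_0$ is bounded and is supported where $\ell\ge0$.

\smallskip
{\em Step 2: an invariant set.} Consider the closed convex set
\[
\mathcal Z=\{Z=\ex^\ell w\ :\ |w|_2\le1,\ |\sigma^{-1}w|_q\le1\}\subset L^2(Q).
\]
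For $Z\in\mathcal Z$ put $F(Z)=\ex^{-\ell}(F_0+G(\ell)Z-\widetilde N(Z))$ and $j=\max\{\log|w|,0\}$. By \eqref{N},
\[
|F(Z)|\le C+|w|\,|G(\ell+\log|w|)-G(\ell)|+\bigl(C_\e+\e\Lambda(\ell+j)^{3/4}\bigr)|w| .
\]
The middle term is at most $\gamma(\ell)$ if $|w|\le1$, and at most $|w|j\gamma(\ell+j)$ otherwise. Using \eqref{gauge} and \eqref{w1}, we obtain, with $C$ independent of $\e$,
\[
\sigma^{-3/2}|F(Z)|\le C\e|w|+C_\e\sigma^{-1/6}(1+|w|+|w|j^3).
\]
If $|w|\le\sigma^{2d+2}$, then $j^3\le C\sigma^{1/12}$. Otherwise $|w|j^3\le C|w|^{1+\frac1{2d}}\le C|\sigma^{-1}w|^{q/2}$. Hence
\[
|\sigma^{-3/2}F(Z)|_2\le C\e+C_\e s^{-1/12}.
\]
Choose first $\e$ and then $s\ge s_0$ so that the right side is at most $1/C_1$. Applying Lemma~\ref{L:lin} to $F(Z)$ then defines a map from $\mathcal Z$ into itself.

\smallskip
{\em Step 3: conclusion.} The operator $\DD$ is compact in $L^2(Q)$. So is the linear map $\sigma^{-3/2}F\mapsto Z$ of Lemma~\ref{L:lin}, and our map has relatively compact range. If $Z_n\to Z$ in $\mathcal Z$, then along subsequences $\sigma^{-3/2}F(Z_n)\to\sigma^{-3/2}F(Z)$ almost everywhere, hence weakly in $L^2(Q)$. So the map is continuous. Schauder's theorem gives a fixed point, which solves the problem of Step~1. As $s$ is now fixed, Lemma~\ref{L:lin} bounds $|h|_2$ and $|Z|_\XX$.
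\end{proof}

\subsection{Finite-dimensional controls on a ball}
\begin{corollary}\label{C:ball}
Assume {\rm(F1)}, {\rm(F2)} and {\rm(A)}, and let $R,T,\delta>0$. There are $M$ and $C$ such that, for every $I=(t_0,t_0+T)$ and $|z_0|_H\le R$, some $h\in L^2(I,E_M)$ gives
\begin{equation}\label{ball}
|z(t_0+T)|_H\le\delta|z_0|_H,\qquad|z|_\XX\le C|z_0|_H .
\end{equation}
\end{corollary}

\begin{proof}
As in~\cite{BRS,PR}, replace the control $h$ of Theorem~\ref{T:null} by its orthogonal projection $P_Mh$ onto $E_M$. Since $H\subset V'$ is compact, the norm of $1-P_M\colon L^2(\omega)\to V'$ tends to zero. So $|\DD(h-P_Mh)|_\XX\le o(1)|z_0|_H$ as $M\to\infty$, uniformly in $t_0$ and $z_0$. Now apply Lemma~\ref{L:wp}(a),(b).
\end{proof}

\section{Replacing a general control by fixed actuators}\label{S:fixed}

The number $M$ in Corollary~\ref{C:ball} depends on $R$. We remove this dependence by using (F3). Fix a separating space $E_0$, internal or on the boundary. After a translation in time, $I=(0,T)$.

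\subsection{A superposition principle}\label{sS:sup}
This subsection applies to both kinds of control. A \emph{linear response} is a function $Z=\DD h$ with $h\in C_c^\infty(I,E_0)$ or, in the boundary case, $Z=\BB\beta$ with $\beta\in C_c^\infty(I,E_0)$. We shall use linear responses which are very large on very small sets. The next lemma says that they barely interact with the rest of the solution.

\begin{lemma}\label{L:inter}
Let $\iint|Z_n|^{1/4}\to0$ and put $N_n(r)=N(Z_n+r)-N(Z_n)$. Then $N_n$ satisfies \eqref{lip} with $C_0$ and $|m|_q$ bounded independently of $n$. Moreover, $N_n(z)\to N(z)$ in $L^2(Q)$ for every $z\in L^q(Q)$.
\end{lemma}

\begin{proof}
The first claim follows from (F1) with $\e=\frac1{8dq}$ and $m=1+|Z_n|^{\frac1{4q}}$. It implies that $N_n(z)$ is bounded in $L^{q'}(Q)$ for $q'=q/(1+\frac1{2d})>2$. Since $Z_n\to0$ in measure, $N_n(z)\to N(z)$ in measure. Vitali's theorem concludes the proof.
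\end{proof}

\begin{definition}
Let $\RR\subset L^q(Q)\times H$ be the set of limits of sequences
\[
\bigl(-\DD N(Z_n),\ (Z_n-\DD N(Z_n))(T)\bigr),
\]
where the $Z_n$ are linear responses with $\iint|Z_n|^{1/4}\to0$. For a function $Y$, we write $Y\in\RR$ when $(Y,Y(T))\in\RR$.
\end{definition}

\begin{proposition}\label{P:sup}
{\rm(a)} The set $\RR$ is closed, and it is stable under addition.

{\rm(b)} Let $Y\in\RR$, and let $z$ solve $z=\SG z_0+Y-\DD N(z)$. Then there are controls in $C_c^\infty(I,E_0)$ for which \eqref{z} has solutions $z_n$ on $I$, with $z_n(0)=z_0$ and $z_n(T)\to z(T)$ in $H$.
\end{proposition}

\begin{proof}
(a) Closedness follows by a diagonal argument. Let $(Z_n)$ and $(Z'_n)$ define two elements of $\RR$. For fixed $n$, Lemma~\ref{L:inter} gives $N(Z_n+Z'_l)-N(Z'_l)-N(Z_n)\to0$ in $L^2(Q)$ as $l\to\infty$. So $Z_n+Z'_{l(n)}$ defines the sum if $l(n)$ grows fast enough.

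(b) Let $(Z_n)$ define $Y$. The function $z_n=Z_n+w_n$ solves \eqref{z}, with the control that produces $Z_n$, if and only if
\[
w_n=\bigl[\SG z_0-\DD N(Z_n)\bigr]-\DD N_n(w_n).
\]
On the other hand,
\[
z=\bigl[\SG z_0+Y+\DD(N_n(z)-N(z))\bigr]-\DD N_n(z).
\]
The difference of the two brackets tends to zero in $L^q(Q)$. By Lemmas~\ref{L:inter} and~\ref{L:wp}, $w_n$ exists for large $n$, and $N_n(w_n)\to N(z)$ in $L^2(Q)$. Therefore
\[
z_n(T)=(\SG z_0)(T)+(Z_n-\DD N(Z_n))(T)-(\DD N_n(w_n))(T)\longrightarrow z(T).\qedhere
\]
\end{proof}

By (a), if $\RR$ contains all real multiples of some functions, it contains their closed linear span. That span is identified by the following lemma.

\begin{lemma}\label{L:ridge}
Let $\HH\in C(\R^2)$ satisfy $\HH(c\zeta)=c\HH(\zeta)$ for all $c\in\R$, and suppose that $\HH(\cdot,1)$ is not a polynomial. Then the functions $\HH(\zeta_1,\zeta_2)$, with $\zeta_1,\zeta_2\in E_0$, span a dense subspace of $C_0(\{\phi_0\ne0\})$.
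\end{lemma}

\begin{proof}
These functions include $\phi_0\HH(c_0+c\cdot\pi,1)$ for all $c_0\in\R$ and $c\in\R^k$. By~\cite{LLPS}, if $\varphi\in C(\R)$ is not a polynomial, the functions $\xi\mapsto\varphi(c_0+c\cdot\xi)$ span a dense subspace of the continuous functions on any compact subset of $\R^k$. Since $\pi$ is a homeomorphism from $\supp\phi_0$ onto its image, the closed span contains $\phi_0\,C(\supp\phi_0)$, and hence $C_c(\{\phi_0\ne0\})$.
\end{proof}

\subsection{Internal pulses}
\begin{proposition}\label{P:in}
Assume {\rm(F1)} and {\rm(F3)}. Let $E_0$ be internal and $\omega_0=\{\phi_0\ne0\}$. Then $\DD h\in\RR$ for every $h\in L^2(I\times\omega_0)$.
\end{proposition}

\begin{proof}
Put $\HH(\zeta_1,\zeta_2)=\sum_{i=1}^3\zeta_i\log|\zeta_i|$, where $\zeta_3=-\zeta_1-\zeta_2$. Lemma~\ref{L:ridge} applies, since $\HH(\cdot,1)$ is not differentiable at $0$. For $t_*\in I$ and $\phi\in H$, let
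\[
Y_{t_*,\phi}(t)=1_{\{t>t_*\}}\ex^{(t-t_*)\Delta}\phi .
\]
For $h\in C_c(I\times\omega_0)$ we have $\DD h=\int_IY_{t_*,h(t_*)}\,\ed t_*$. By density and Proposition~\ref{P:sup}(a), it suffices to prove $cY_{t_*,\HH(\zeta_1,\zeta_2)}\in\RR$ for $c\in\R$ and $\zeta_1,\zeta_2\in E_0$. By homogeneity we may assume $|\zeta_i|\le\frac12$ for $i=1,2,3$, and we need only one sign of $c$.

Take $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$ and $\int\varphi=\frac12$. The function $U(\alpha,x)=\sum_{i=1}^3\varphi(\alpha-i)\zeta_i(x)$ satisfies
\[
\int_\R U\,\ed\alpha=0,\qquad\int_\R U\log|U|\,\ed\alpha=\tfrac12\HH(\zeta_1,\zeta_2).
\]
Let $(K,a,b)$ run through the sequence in (F3). Fix $c>0$ and put
\[
\delta=\frac{2c}{K|b|}=K^{-1+o(1)},\qquad U_\delta=U\Bigl(\frac{t-t_*}\delta,x\Bigr),\qquad J=[t_*,t_*+4\delta].
\]
For $X\in C_c^\infty(Q)$ we have $\DD\p_tX=X+\DD\Delta X$. Apply this to the time primitives of $U_\delta$ and of $\Delta U_\delta$, which are $O(\delta)$ and are supported in $J\times\Omega$. By the maximum principle,
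\begin{equation}\label{pulse}
|\DD U_\delta|+|\DD\Delta U_\delta|\le C(\delta1_J+\delta^2).
\end{equation}
Let $W=\DD\p_tU_\delta=U_\delta+\DD\Delta U_\delta$. Then $Z=KW$ is a linear response, and $|W|\le1$ for small $\delta$. For $t\notin J$ we have $|Z|+|N(Z)|\le CK\delta^2\to0$. In particular $Z(T)\to0$, and $\iint|Z|^{1/4}\le CK^{1/4}\delta+o(1)\to0$.

For $t\in J$ we have $W=U_\delta+O(\delta)$, and $|a|\delta=o(|b|)$. So (F3) gives
\[
N(Z)=KaU_\delta+2c\varsigma\,\delta^{-1}\bigl(U_\delta\log|U_\delta|+o(1)\bigr),\qquad t\in J .
\]
By \eqref{pulse}, $Ka\,\DD U_\delta$ tends to zero in $L^q(Q)$, and uniformly at $t=T$. The image under $\DD$ of the remaining part of $N(Z)$ is uniformly bounded. For each $t\ne t_*$ it converges in $H$ to $c\varsigma Y_{t_*,\HH(\zeta_1,\zeta_2)}(t)$. Hence $-c\varsigma Y_{t_*,\HH(\zeta_1,\zeta_2)}\in\RR$.
\end{proof}

\section{Global internal stabilization to trajectories}\label{S:in}

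\begin{theorem}\label{T:ac-in}
Assume {\rm(F1)--(F3)}, and let $E_0$ be a separating space on $\omega$, for instance one of dimension $d+1$. For every $I=(t_0,t_0+T)$, all $z_0,z_1\in H$ and every $\delta>0$, there is $h\in C_c^\infty(I,E_0)$ such that \eqref{z}, with $\beta=0$, has a solution on $I$ with $|z(t_0+T)-z_1|_H<\delta$.
\end{theorem}

\begin{proof}
We may assume that $t_0=0$ and that $z_1$ is bounded. For small $\tau$, the uncontrolled solution $\bar z$ with $\bar z(T-\tau)=z_1$ exists up to time $T$, is bounded, and satisfies $|\bar z(T)-z_1|_H<\delta$. Apply Theorem~\ref{T:null}, with $\omega_0$ in place of $\omega$, first to $z$ on $(0,T-\tau)$ and then to $z-\bar z$ on $(T-\tau,T)$. The second application is allowed by \eqref{shift}. We obtain a control in $L^2(I\times\omega_0)$ for which $z(T)=\bar z(T)$. Propositions~\ref{P:in} and~\ref{P:sup}(b) finish the proof.
\end{proof}

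We now close the loop by sampling, as is customary for discontinuous feedback laws (cf.~\cite{CLSS}).

\begin{definition}
A \emph{sampled feedback} of period $T$ is a sequence of Borel maps $\KK_n\colon H\to L^2(I_n,\R^M)$, where $I_n=(nT,(n+1)T)$ and $n\ge0$. In the closed loop, $u|_{I_n}=\KK_n\bigl(y(nT)-\hat y(nT)\bigr)$.
\end{definition}

\begin{theorem}\label{T:in}
Let $f$ satisfy {\rm(F1)--(F3)}, let $(\Phi_i)$ satisfy {\rm(A)}, let $\hat y$ be a bounded uncontrolled solution, and let $\lambda,T>0$. There are $M$, $C$ and a sampled feedback of period $T$ with the following properties. For every $y(0)\in H$, the closed-loop system \eqref{sys-in} has a unique solution on $[0,+\infty)$, and
\begin{equation}\label{main1}
|y(t)-\hat y(t)|_H^2\le C\ex^{-\lambda t}\min\{1,|y(0)-\hat y(0)|_H^2\},\qquad t\ge T .
\end{equation}
For each $R>0$ there is $C_R$ such that, whenever $|y(0)-\hat y(0)|_H\le R$,
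\begin{equation}\label{main2}
|y(t)-\hat y(t)|_H^2\le C_R\ex^{-\lambda t}|y(0)-\hat y(0)|_H^2,\qquad t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\delta=\frac14\ex^{-\lambda T/2}$. Take $M$ and $C$ from Corollary~\ref{C:ball} with $R=1$, and enlarge $M$ so that $E_0\subseteq E_M$.

Fix $n\ge0$ and $j\in\mathbb Z$, and let $B_j$ be the closed ball of radius $2^j$ in $H$ centred at zero. For each $z_0\in B_j$ there is a control on $I_n$, with values in $E_M$, such that
\[
|z((n+1)T)|_H\le\delta\min\{1,2^j\}.
\]
For $j>0$ this follows from Theorem~\ref{T:ac-in}. For $j\le0$ it follows from Corollary~\ref{C:ball}, which also gives $|z|_\XX\le C2^j$.

Put $[\xi]=|\SG\xi|_q+|\ex^{T\Delta}\xi|_H$. By Lemma~\ref{L:wp}, if $z_0'\in B_j$ and $[z_0'-z_0]$ is small enough, the same control yields a solution $z'$ issued from $z_0'$, with
\[
|z'((n+1)T)|_H\le2\delta\min\{1,2^j\},\qquad\sup_{t\in I_n}|z'(t)-z(t)|_H\le3\cdot2^j .
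\]
Both operators in the definition of $[\cdot]$ are compact, so $B_j$ is compact for $[\cdot]$. Finitely many of the open neighbourhoods just described therefore cover $B_j$. For $\xi\in B_j\setminus B_{j-1}$, let $\KK_n(\xi)$ be the coefficient vector of the control attached to the first of them that contains $\xi$. Put $\KK_n(0)=0$. The map $\KK_n$ is Borel.

Since $2^j<2|\xi|_H$ for $\xi\notin B_{j-1}$, the closed loop satisfies
\[
|z((n+1)T)|_H\le\ex^{-\lambda T/2}\min\{1,|z(nT)|_H\},\qquad n\ge0 .
\]
If $|z(nT)|_H\le1$, which is always the case for $n\ge1$, then $|z(t)|_H\le2(C+3)|z(nT)|_H$ on $I_n$. This proves \eqref{main1}, and also \eqref{main2} for $R\le1$. If $1<|z(0)|_H\le R$, only finitely many neighbourhoods are involved on $I_0$. So $|z(t)|_H$ is bounded there in terms of $R$, and \eqref{main2} follows.
\end{proof}

\begin{remark}\label{R:ric}
Use Theorem~\ref{T:ac-in} to reach $|z(T/2)|_H\le\delta$, and then apply no control. By \eqref{mild} and Lemma~\ref{L:wp}, $z(T)\in V$ and $|z(T)|_V\le C\delta$ for small $\delta$. Thus, whenever the local theorem of~\cite{PR} applies to $f$ and $\hat y$, its Riccati feedback can take over at time $T$ from any initial state. At most $d+1$ further actuators are needed. By Theorem~\ref{T:ac-bo} below, the same is true on the boundary with at most $d$ further actuators.
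\end{remark}

\section{Example. Logarithmic nonlinearities}\label{S:ex}

We first give a criterion for (F3). Suppose that $G'(L)\ne0$ for large $L$, that $\log|G'(L)|=o(L)$, and that, as $L\to+\infty$,
\begin{equation}\label{crit}
\frac{G'(L-j)}{G'(L)}\to1\ \text{ locally uniformly in }j\ge0,\qquad\Bigl|\frac{G'(L-j)}{G'(L)}\Bigr|\le C(1+j).
\end{equation}
Then $\ex^{-j/2}|G(L-j)-G(L)+jG'(L)|=o(|G'(L)|)$ uniformly in $j\ge0$. Writing $|r|=\ex^{-j}$, this is (F3) for $rG(\log|r|)$, with $K=\ex^L$, $a=G(L)$ and $b=G'(L)$. Condition (F3) is preserved by adding a term $cr$, or a term bounded by $C|r|^{1/2}$. If $|G'(L)|\to+\infty$, it is also preserved by adding a term bounded by $C|r|$.

\begin{example}
Let $f$ be as in \eqref{model}. Choose $G\in C^1$ with $G=0$ on $(-\infty,1]$ and $G(\ell)=\kappa\ell^p$ for $\ell\ge2$. Then \eqref{crit} holds, $|G'|\to+\infty$, and
\[
|\kappa r\log^p(\ex+|r|)-rG(\log|r|)|\le C|r|^{1/2}.
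\]
The gauge $\gamma(\ell)=C\ell_+^2/(1+\ell_+)$ dominates $|G'|$ for large $C$ and satisfies \eqref{KO}. So (F1)--(F3) hold. The same argument covers $0<p\le1$, provided that, in addition, $f_1(t,x,r)-cr$ is bounded for some constant $c$.
\end{example}

\begin{example}\label{E:gauge}
Let $\gamma$ be an unbounded gauge satisfying \eqref{KO}, and let
\[
f(t,x,r)=\pm r\Lambda(\log|r|)+f_1(t,x,r)
\]
with $f_1$ uniformly Lipschitz in $r$. Then (F1)--(F3) hold with $G=\pm\Lambda$. Here \eqref{crit} follows because $\sqrt\gamma$ is nondecreasing, Lipschitz and unbounded. The gauge $\gamma(\ell)=\ell_+^2\log^2(\ex+\ell_+)/(1+\ell_+)$ gives growth of order $|r|\log^2|r|\,(\log\log|r|)^2$.
\end{example}

\section{Boundary stabilization}\label{S:bo}

In this section $h=0$ in \eqref{z}.

\subsection{Null controllability and finite-dimensional controls on a ball}
\begin{proposition}\label{P:null-bo}
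Assume {\rm(F1)} and {\rm(F2)}, and let $R,T,\delta>0$. The following holds for all $I=(t_0,t_0+T)$ and $|z_0|_H\le R$, with $C$, $M$ and the H\"older exponent independent of $t_0$ and $z_0$.

{\rm(a)} There is $\beta\in C_0(I\times\OO)$, with H\"older norm at most $C|z_0|_H$, such that $z(t_0+T)=0$ and $|z|_\XX\le C|z_0|_H$.

{\rm(b)} If $(\Psi_i)$ satisfies {\rm(A)}, there is $\beta\in C_0(I,E_M)$ such that \eqref{ball} holds.
\end{proposition}

\begin{proof}
(a) Choose a smooth bounded connected domain $\widetilde\Omega\supset\Omega$ such that $\Gamma\cap\widetilde\Omega$ is relatively compact in $\OO$ and $\widetilde\Omega\setminus\overline\Omega$ contains the closure of a ball $\widetilde\omega$. Extend $N$ by $rG(\log|r|)$ outside $\Omega$.

Apply no control until a time $t_1$, where $t_1-t_0\le T/2$ is small in terms of $R$. By Remark~\ref{R:reg}, $z(t_1)$ vanishes on $\Gamma$ and has H\"older norm at most $C|z_0|_H$. Extend it by zero, and apply Theorem~\ref{T:null} in $(t_1,t_0+T)\times\widetilde\Omega$ with control region $\widetilde\omega$. Again by Remark~\ref{R:reg}, the resulting solution has H\"older norm at most $C|z_0|_H$ on $[t_1,t_0+T]\times\overline\Omega$. Its trace on $\Gamma$, extended by zero to $t<t_1$, is the required $\beta$.

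(b) For $z_0\ne0$, the functions $\beta(t)/|z_0|_H$ lie in a fixed compact subset of $C_0(\OO)$. Given $\e>0$, they are within $\e$ of $E_M$ if $M$ is large. Piecewise affine interpolation on a fine time grid gives $\beta_M\in C_0(I,E_M)$ with $\sup|\beta-\beta_M|\le2\e|z_0|_H$. Then $|\BB(\beta-\beta_M)|_\XX\le C\e|z_0|_H$, and Lemma~\ref{L:wp} applies.
\end{proof}

\subsection{Oscillating boundary layers}
For $\zeta\in\R^2$, $\alpha\in\R$ and $\xi\ge0$, define
\begin{align*}
U(\zeta,\alpha,\xi)&=\zeta_1U_1+\zeta_2U_2,\qquad U_k=\ex^{-\sqrt k\,\xi}\cos(k\alpha-\sqrt k\,\xi),\\
\HH(\zeta)&=\int_0^{+\infty}\xi\,\bigl\langle U\log|U|\bigr\rangle\,\ed\xi,
\end{align*}
where $\langle\cdot\rangle$ is the mean over one period in $\alpha$.

\begin{lemma}\label{L:H}
The function $\HH$ satisfies the hypotheses of Lemma~\ref{L:ridge}.
\end{lemma}

\begin{proof}
Continuity follows by dominated convergence, and $\HH(c\zeta)=c\HH(\zeta)$ follows from $\langle U\rangle=0$. Hence $|\HH(r,1)|\le C(1+|r|)$. Shifting $\alpha$ by half a period shows that $\HH(\cdot,1)$ is even and that $\HH(1,0)=0$. Shifting by a quarter of a period shows that $\HH(0,1)=0$. If $\HH(\cdot,1)$ were a polynomial, it would therefore vanish, and so would $\HH(1,r)$ for all $r$. But for $0<|r|\le1$,
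\[
\frac{\HH(1,r)}r=\int_0^{+\infty}\xi\Bigl\langle U_2\int_0^1\bigl(1+\log|U_1+\tau rU_2|\bigr)\,\ed\tau\Bigr\rangle\ed\xi .
\]
The inner integral is bounded by $C(1+|\log|U_1||)$, as one sees by separating the cases $|rU_2|\le\frac12|U_1|$ and $|rU_2|>\frac12|U_1|$. We may thus let $r\to0$ under the integral. The Fourier series $\log|\cos\alpha|=-\log2+\cos2\alpha-\frac12\cos4\alpha+\cdots$ gives
\begin{align*}
\lim_{r\to0}\frac{\HH(1,r)}r&=\frac12\int_0^{+\infty}\xi\,\ex^{-\sqrt2\,\xi}\cos\bigl((2-\sqrt2)\xi\bigr)\,\ed\xi\\
&=\frac{2-(2-\sqrt2)^2}{2\bigl(2+(2-\sqrt2)^2\bigr)^2}>0 .\qedhere
\end{align*}
\end{proof}

Take $I=(0,T)$. Let $\rho\in C^\infty(\overline\Omega)$ be positive in $\Omega$ and equal to the distance to $\Gamma$ in a collar of $\Gamma$. In the collar, let $\bar x$ be the point of $\Gamma$ nearest to $x$. Fix $\zeta=(\zeta_1,\zeta_2)\in C^\infty(\Gamma)^2$ and $\chi\in C_c^\infty(I)$. For small $\delta>0$ put
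\[
U_\delta(t,x)=U\Bigl(\zeta(\bar x),\frac{2t}{\delta^2},\frac{\rho(x)}\delta\Bigr)\ \text{ in the collar},\qquad U_\delta=0\ \text{ elsewhere},
\]
and
\[
W=W[\chi]=\BB\Bigl(\chi(t)\Bigl(\zeta_1\cos\frac{2t}{\delta^2}+\zeta_2\cos\frac{4t}{\delta^2}\Bigr)\Bigr).
\]

\begin{lemma}\label{L:layer}
We have, pointwise in $\overline Q$,
\[
|W-\chi U_\delta|\le C\bigl(\delta\ex^{-\frac\rho{2\delta}}+\delta^6\bigr),\qquad|\DD W|\le C\bigl(\delta^2\ex^{-\frac\rho{2\delta}}+\delta^6\bigr).
\]
\end{lemma}

\begin{proof}
For $k=1,2$ let $\mu_k=\sqrt k(1+\mathrm i)$ and $e_k=\exp(2\mathrm ikt/\delta^2-\mu_k\rho/\delta)$. In the collar $|\nabla\rho|=1$, so
\[
(\p_t-\Delta)(e_kA)=e_k\bigl(\delta^{-1}\mu_k\mathcal TA+(\p_t-\Delta)A\bigr),\qquad\mathcal T=2\nabla\rho\cdot\nabla+\Delta\rho .
\]
Solve, along the normals, the transport equations
\[
\mathcal TA_0=0,\quad A_0|_\Gamma=\chi\zeta_k;\qquad\mu_k\mathcal TA_j=-(\p_t-\Delta)A_{j-1},\quad A_j|_\Gamma=0\quad(1\le j\le6).
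\]
The $A_j$ are smooth, independent of $\delta$, and vanish for $t\notin\supp\chi$. We have $A_1=O(\rho)$ and $A_0=\chi(t)\zeta_k(\bar x)J(x)$, where $J=1+O(\rho)$ is real and independent of $\chi$ and $k$.

Multiply $e_k\sum_j\delta^jA_j$ by a cutoff supported in the collar and equal to $1$ near $\Gamma$, take the real part, and sum over $k$. The result has the same initial and boundary values as $W$, and solves the heat equation with a source $O(\delta^6)$. By the maximum principle,
\begin{equation}\label{wkb}
W[\chi]=\chi JU_\delta+O\bigl(\delta^2\ex^{-\frac\rho{2\delta}}+\delta^6\bigr).
\end{equation}
This gives the first estimate. For the second, observe that $\DD W=tW[\chi]-W[t\chi]$, and that the leading terms in \eqref{wkb} cancel in this difference.
\end{proof}

\begin{lemma}\label{L:avg}
{\rm(a)} If $|F|\le\delta^{-2}\ex^{-\frac\rho{4\delta}}$ and $\delta$ is small, then $|\DD F|\le C$.

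{\rm(b)} Let $F_\delta=\delta^{-2}\chi U_\delta\log|\chi U_\delta|$. Then $\DD F_\delta\to\BB(\chi\HH(\zeta))$ as $\delta\to0$, boundedly and locally uniformly in $[0,T]\times\Omega$.
\end{lemma}

\begin{proof}
(a) For small $\delta$, the function $B=1-\ex^{-\rho/(4\delta)}$ satisfies $-\Delta B\ge\frac1{32}\delta^{-2}\ex^{-\rho/(4\delta)}-1$ in $\Omega$. So $32(B+t)$ is a supersolution.

(b) By (a), $\DD F_\delta$ is uniformly bounded. It vanishes at $t=0$, and $F_\delta\to0$ uniformly away from $\Gamma$. By interior estimates, the family is equicontinuous on compact subsets of $[0,T]\times\Omega$. It remains to identify its weak limit.

Let $v\in C_c^\infty(Q)$, and let $\phi\in C^\infty(\overline Q)$ solve $-\p_t\phi-\Delta\phi=v$, $\phi|_\Gamma=0$, $\phi(T)=0$. In the collar, $\phi=-\rho\,\p_{\mathbf n}\phi(t,\bar x)+O(\rho^2)$ and $\ed x=(1+O(\rho))\,\ed\rho\,\ed\bar x$. The substitution $\rho=\delta\xi$ gives
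\[
\iint v\,\DD F_\delta=\iint F_\delta\phi=-\iint_{I\times\Gamma}\p_{\mathbf n}\phi\int_0^{+\infty}\xi\,\chi U\log|\chi U|\,\ed\xi+O(\delta),
\]
with $U$ evaluated at $(\zeta(\bar x),2t/\delta^2,\xi)$. The inner integral is a continuous function of $(t,\bar x,\alpha)$, periodic in $\alpha$, taken at $\alpha=2t/\delta^2$. Its mean in $\alpha$ is $\HH(\chi\zeta)=\chi\HH(\zeta)$. The limit is therefore
\[
-\iint_{I\times\Gamma}\chi\HH(\zeta)\,\p_{\mathbf n}\phi=\iint v\,\BB(\chi\HH(\zeta)).\qedhere
\]
\end{proof}

\begin{proposition}\label{P:bo}
Assume {\rm(F1)} and {\rm(F3)}. Let $E_0$ be a separating space on $\OO$, and $\OO_0=\{\phi_0\ne0\}$. Then $\BB\beta\in\RR$ for every $\beta\in C_0(I\times\OO_0)$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{L:ridge} and~\ref{L:H} and Proposition~\ref{P:sup}(a), it suffices to treat the real multiples of $\beta=\chi\HH(\zeta)$, where $\chi\in C_c^\infty(I)$ and $\zeta\in E_0^2$. Rescaling $\chi$, we may assume that $|\chi|(|\zeta_1|+|\zeta_2|)\le1$, so that $|W|\le1$. As before, one sign of the multiple is enough.

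Let $(K,a,b)$ run through the sequence in (F3). Fix $c>0$ and define $\delta$ by $K|b|\delta^2=c$. Thus $K=\delta^{-2+o(1)}$. The function $Z=KW$ is a linear response. By Lemma~\ref{L:layer}, $|W|\le C(\ex^{-\rho/(2\delta)}+\delta^6)$, and hence
\[
\iint|Z|^{1/4}\le CK^{1/4}\delta\to0 .
\]
At $t=T$ the approximate solution built in the proof of that lemma vanishes. So $|Z(T)|\le CK\delta^6\to0$.

The function $r\log|r|$ is $\frac12$-H\"older on $[-1,1]$. Therefore (F3) and Lemma~\ref{L:layer} give
\[
N(Z)=KaW+c\varsigma F_\delta+o(1)\,\delta^{-2}\ex^{-\frac\rho{4\delta}}+O(\delta).
\]
We apply $\DD$ to each term. For the first one,
\[
|Ka\,\DD W|\le C|a/b|\,\bigl(\ex^{-\frac\rho{2\delta}}+\delta^4\bigr).
\]
Since $|a/b|=O(\delta^{-\e})$ for every $\e>0$, this tends to zero in $L^q(\Omega)$, uniformly in $t$. The images of the last two terms tend to zero uniformly, by Lemma~\ref{L:avg}(a) and the maximum principle. By Lemma~\ref{L:avg}(b), we conclude that $-c\varsigma\,\BB(\chi\HH(\zeta))\in\RR$.
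\end{proof}

\subsection{Stabilization to trajectories}
\begin{theorem}\label{T:ac-bo}
Assume {\rm(F1)--(F3)}, and let $E_0$ be a separating space on $\OO$, for instance one of dimension $d$. For every $I=(t_0,t_0+T)$, all $z_0,z_1\in H$ and every $\delta>0$, there is $\beta\in C_c^\infty(I,E_0)$ such that \eqref{z}, with $h=0$, has a solution on $I$ with $|z(t_0+T)-z_1|_H<\delta$.
\end{theorem}

\begin{proof}
Take $\bar z$ as in the proof of Theorem~\ref{T:ac-in}. Two applications of Proposition~\ref{P:null-bo}(a), with $\OO_0$ in place of $\OO$, give a control in $C_0(I\times\OO_0)$ which brings $z$ to $\bar z$ at the final time. Propositions~\ref{P:bo} and~\ref{P:sup}(b) finish the proof.
\end{proof}

\begin{theorem}\label{T:bo}
Let $f$ satisfy {\rm(F1)--(F3)}, let $(\Psi_i)$ satisfy {\rm(A)}, let $\hat y$ be a bounded uncontrolled solution, and let $\lambda,T>0$. There are $M$ and a sampled feedback of period $T$, producing controls that are continuous in time, such that for every $y(0)\in H$ the closed-loop system \eqref{sys-bo} has a unique solution on $[0,+\infty)$. This solution satisfies \eqref{main1} and \eqref{main2}.
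\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{T:in}, with Proposition~\ref{P:null-bo}(b) in place of Corollary~\ref{C:ball} and Theorem~\ref{T:ac-bo} in place of Theorem~\ref{T:ac-in}. The rest of that proof varies only the initial state, so it does not depend on the kind of control. All the selected controls belong to $C_0(I_n,E_M)$, and their concatenation is continuous.
\end{proof}

\section{Sharpness of the growth condition}\label{S:sharp}

The obstruction below is a barrier of Keller--Osserman type~\cite{Kel,Oss}; compare with the obstruction to small-time controllability in~\cite{AT}. In the internal case we assume that $\Omega\setminus\overline\omega\ne\emptyset$. In the boundary case we allow $\OO=\Gamma$.

\begin{theorem}\label{T:sharp}
Let $\gamma$ be a gauge for which the integral in \eqref{KO} is finite, and put
\[
f_\kappa(r)=r\Lambda(\log|r|)-\kappa\,r_+(1-r)_+,\qquad g=0 .
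\]
For large $\kappa$ there is a ball in $\Omega$ on which $y(t)\ge\frac12$, for as long as the solution with $y(0)\equiv\frac12$ exists. This holds for every square integrable control supported in $\omega$, and for every continuous boundary control. In particular, the equation cannot be globally stabilized to $\hat y=0$.
\end{theorem}

\begin{proof}
We have $f_\kappa\le0$ on $(-\infty,1]$. The solution of $Y''=f_\kappa(Y)$, $Y(0)=\frac12$, $Y'(0)=0$ decreases for positive arguments, and reaches $-\infty$ at
\[
\xi_\kappa=\int_{-\infty}^{1/2}\Bigl(2\int_r^{1/2}|f_\kappa|\Bigr)^{-1/2}\ed r .
\]
For $r<0$, the inner integral is at least $\frac\kappa{12}+\frac38r^2\Lambda(\log\frac{|r|}2)$. So $\xi_\kappa$ is finite, and $\xi_\kappa\to0$ as $\kappa\to+\infty$ by dominated convergence.

Choose a closed ball $\{|x-x_0|\le2\delta\}\subset\Omega$, disjoint from $\overline\omega$ in the internal case. Put $v(x)=0$ for $|x-x_0|\le\delta$, and
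\[
v(x)=\int_\delta^{|x-x_0|}(\delta/r)^{d-1}\,\ed r\qquad\text{for }|x-x_0|>\delta .
\]
Where it is positive, $v$ is harmonic and $|\nabla v|\le1$. Take $\kappa$ so large that the ball $B=\{v<\xi_\kappa\}$ has radius less than $2\delta$. The function $\underline y=Y(v)$ is locally $C^{1,1}$ in $B$, tends to $-\infty$ at $\p B$, and satisfies
\[
\Delta\underline y=|\nabla v|^2f_\kappa(\underline y)\ge f_\kappa(\underline y)\quad\text{almost everywhere in }B .
\]

By Remark~\ref{R:reg}, $y$ is bounded on $[0,t]\times B$ for each $t$ in its interval of existence. So $w=(\underline y-y)_+$ vanishes near $\p B$, and also at $t=0$. Since $f_\kappa(r)+\kappa r$ is nondecreasing, testing with $w$ gives $\frac{\ed}{\ed t}\int_Bw^2\le2\kappa\int_Bw^2$. Hence $w=0$, and $y\ge\frac12$ for $|x-x_0|\le\delta$.
\end{proof}

Combining this with Example~\ref{E:gauge} and Theorems~\ref{T:in} and~\ref{T:bo}, we obtain the following characterization.

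\begin{corollary}
Let $\gamma$ be an unbounded gauge. For system \eqref{sys-in} with $\Omega\setminus\overline\omega\ne\emptyset$, and for system \eqref{sys-bo}, the following statements are equivalent.
\begin{enumerate}[label=\rm(\roman*),leftmargin=2.5em]
\item Condition \eqref{KO} holds.
\item For every $f=r\Lambda(\log|r|)+f_1$ with $f_1$ uniformly Lipschitz in $r$, every bounded trajectory $\hat y$ and every $\lambda>0$, there are finitely many actuators in the control region and a sampled feedback for which \eqref{main1} and \eqref{main2} hold for all initial states in $H$.
\end{enumerate}
\end{corollary}

We do not claim that \eqref{KO} is necessary for the opposite sign, $f=-r\Lambda(\log|r|)+f_1$.

\end{document}
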